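# Optimal Resistance to Implosion and Reversal of the Slope in Ordinal Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal responses are commonly modelled by cutting a latent linear regression at unknown thresholds. In this model, outliers typically do their damage by shrinking the slope estimate to zero or by turning it around. We determine exactly how much of such contamination can be resisted. With $p$ covariates of unknown distribution and $m$ categories, the best breakdown point that can be guaranteed is $\kappa/(p+\kappa)$. Here $\kappa\le 1-1/m$ is an explicit measure of association, which for log-concave error densities is the $L_1$ distance of the model from independence. This value is optimal against reversal among all estimators, and against implosion among affine equivariant functionals, for every link function. We construct an affine equivariant estimator that attains the implosion bound for all $\kappa$ simultaneously, does not explode below it, and is fully efficient at the model. For elliptical covariates its breakdown point is at least $\kappa/(3+\kappa)$ in every dimension. Finally, we find the exact reversal threshold of the minimum density power divergence estimator and, for binary responses with normal covariates, its exact implosion breakdown point.

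## 1. Introduction

Ratings, grades and stages of a disease are recorded on ordered scales, and the cumulative link model of McCullagh [1] is the usual way of relating them to covariates. The first thing an analyst reads from such a fit is the direction of the slope, since it tells which changes in the covariates improve the response. It is therefore natural to ask how many bad observations are needed to destroy this information.

Croux et al. [2] showed that added outliers never make the maximum likelihood estimator (MLE) of logistic regression explode, but that a few of them drive its slope to zero. Croux et al. [3] found the same implosion for ordinal responses and proposed a weighted likelihood. Iannario et al. [4] developed M-estimators suited to different links. Pyne et al. [5] used the density power divergence of Basu et al. [6]. They reported empirical resistance to implosion of up to 50% for the minimum density power divergence estimator (MDPDE), and left the theoretical implosion breakdown point open. Jana et al. [7] and Valdora and Yohai [8] have since given lower bounds on the breakdown points of particular estimators in related regression models.

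Much less is known about what is achievable. Davies and Gather [9] showed that equivariance, which yields the bound $1/2$ in linear regression, places no useful limit on explosion in logistic regression. Zhao et al. [10] introduced an angular breakdown point for classifiers, and Werner [11] studied order inversion in ranking. To our knowledge, the optimal resistance to implosion or reversal has not been determined for ordinal or binary regression with an unknown design.

Our main findings are as follows.

- **(a)** The optimal guaranteed breakdown point is exactly $\kappa/(p+\kappa)$, for every $p$, $m$ and link. No guarantee can exceed $(m-1)/\{m(p+1)-1\}$, which is $1/3$ for a binary response with one covariate.
- **(b)** One affine equivariant estimator attains this value against implosion without knowing $\kappa$, the design or the amount of contamination. On clean data it eventually coincides with the MLE.
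- **(c)** For elliptical covariates, the same estimator has a dimension-free breakdown point. For log-concave error densities it is optimal at each such model up to a factor of 6.
- **(d)** The MDPDE has an exact reversal threshold. For weak signals it is at most of order $\kappa^2$, whereas order $\kappa$ is achievable.

Several ingredients have precedents. Sign-based fitting goes back to Manski [12] and to regression depth [13], and jittering of a discrete response is used in [14]. The count $1/(p+1)$ is familiar from halfspace depth [15] and majority voting [16]. Symmetric simplex configurations appear in [9], the use of indistinguishable contaminated laws in [17], and minimum distance fitting in [18]. What is new here is the index $\kappa$ and a criterion for which the counting argument remains exact when the responses are noisy.

Section 2 describes the model and the notions of breakdown. The estimator is introduced in Section 3, and its asymptotic properties are given in Section 4. Section 5 contains the main results, Section 6 illustrates them, and Section 7 concludes. All proofs are in the Supplementary Material.

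## 2. Parametric Model and Breakdown of the Slope

Let $X\in\mathbb R^p$ have an unknown law $\mu$, and let $Y\in\chi=\{1,\dots,m\}$, $m\ge2$, satisfy
$$
\Pr(Y\le j\mid X=x)=F(\gamma_j-x^T\beta),\qquad \theta=(\gamma,\beta),
$$
where $-\infty=\gamma_0<\gamma_1<\dots<\gamma_m=\infty$. The true parameter is $\theta^*=(\gamma^*,\beta^*)$. We write $\mathcal M$ for the set of laws $P$ of $(X,Y)$ that satisfy the following assumptions.

- **(A1)** The known distribution function $F$ is continuous and strictly increasing on $\mathbb R$.
- **(A2)** $\mu$ gives no mass to any hyperplane.
- **(A3)** $\beta^*\ne0$.

Assumption (A1) covers the logit, probit, Cauchy and complementary log-log links.

A contaminated law is $\tilde P=(1-\epsilon)P+\epsilon Q$, where $Q$ is an arbitrary law on $\mathbb R^p\times\chi$. Throughout, $r=\epsilon/(1-\epsilon)$. Adding $k$ observations to a sample of size $n$, as in [3, 5], corresponds to $r=k/n$.

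For a functional $T=(\gamma(\cdot),\beta(\cdot))$ and an $\mathbb R^p$-valued functional $v$, define the *implosion* and *reversal* breakdown points
$$
\epsilon^-(T,P)=\inf\Big\{\epsilon:\inf_Q\|\beta(\tilde P)\|=0\Big\},\qquad
\epsilon^{\rm rev}(v,P)=\inf\big\{\epsilon: v(\tilde P)^T\beta^*\le0\text{ for some }Q\big\}.
$$
The inequality $v^T\beta^*>0$ says that moving the covariates along $v$ makes the response stochastically larger. When $v$ is a slope estimate, $\epsilon^{\rm rev}$ is an angular breakdown point in the spirit of [10]. We call $T$ *affine equivariant* if $x\mapsto Ax+b$ sends $\beta$ to $A^{-T}\beta$ and $\gamma_j$ to $\gamma_j+\beta^TA^{-1}b$.

A weak slope is easier to erase than a strong one, so we need a measure of signal. Let $I=(\tfrac12,m-\tfrac12)$. For $a=k+\phi\in\bar I$, with $k$ an integer and $0\le\phi<1$, put
$$
s_a(y)=1-2\big[(1-\phi)\mathbb 1(y\le k)+\phi\,\mathbb 1(y\le k+1)\big]. \tag{2.1}
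$$
This is the mean of $\operatorname{sign}(y-U-a)$ for $U$ uniform on $(0,1)$. We have $E\{s_a(Y)\mid X=x\}=M_a(x^T\beta^*)$, where
$$
M_a(t)=1-2\big[(1-\phi)F(\gamma^*_k-t)+\phi F(\gamma^*_{k+1}-t)\big].
$$
The function $M_a(t)$ is jointly continuous and strictly increasing in $t$. For $a\in I$ it has a unique zero $c^*(a)$. This zero is continuous in $a$, and it tends to $-\infty$ and $+\infty$ at the left and right ends of $I$.

The *association index* of $P$ is
$$
\kappa=\kappa(P)=\min_{a\in\bar I}E\,|M_a(X^T\beta^*)|. \tag{2.2}
$$
Equivalently, $\kappa$ is one minus twice the Bayes error for the least predictable dichotomy $\{Y-U>a\}$. Let $\pi_j=\Pr(Y=j)$, and let $\|\cdot\|_1$ denote the total mass of the variation of a signed measure.

**Proposition 2.1.** *Let $P\in\mathcal M$.*

*(a) $0<\kappa\le1-\max_j\pi_j\le1-1/m$.*

*(b) If $F$ has a log-concave density, then $\kappa=\inf\|P-\Pi\|_1$, the infimum being over all finite nonnegative product measures $\Pi$ on $\mathbb R^p\times\chi$.*

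Thus, for the logit, probit and complementary log-log links, $\kappa$ is the least mass that must be added or deleted to make $Y$ independent of $X$.

## 3. The Discordance and the Proposed Estimator

In this section $P$ is any law on $\mathbb R^p\times\chi$, possibly an empirical one. Put
$$
D_a(A)=\int_{A\times\chi}s_a(y)\,dP.
$$

Fix $\beta\ne0$ and $c\in\mathbb R$. Take the affine function $x^T\beta-c$ and at most $p$ other affine functions. The sets on which all their signs, in $\{-1,0,1\}$, are constant form an *admissible partition* $\mathcal A$. Let $\sigma_A$ be the sign of $x^T\beta-c$ on the cell $A$. The evidence for and against this hyperplane is
$$
Z_+=\sum_{A\in\mathcal A}\{\sigma_AD_a(A)\}_+,\qquad Z_-=\sum_{A\in\mathcal A}\{\sigma_AD_a(A)\}_- ,
$$
where $z_\pm=\max(\pm z,0)$.

A *path* is a continuous function $c:I\to\mathbb R$ that tends to $-\infty$ and $+\infty$ at the left and right ends of $I$. The *discordance* of $\beta$ is
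$$
\Delta(\beta;P)=\inf_{\text{paths }c}\ \sup_{a\in I}\ \sup_{\mathcal A}\ \frac{Z_-}{Z_+}, \tag{3.1}
$$
where $Z_\pm$ use the hyperplane $x^T\beta=c(a)$, and the ratio is $\infty$ if $Z_+=0$. The discordance depends only on the direction of $\beta$ and does not involve the link. Summing within cells removes the response noise, so the true slope has discordance zero at the model.

The following fact is the source of the optimal constant.

**Theorem 3.1.** *For every law $P$, the convex cone $C(P)=\operatorname{conv}\{\beta:\Delta(\beta;P)<1/p\}$ does not contain $0$.*

Hence there is a vector $\hat v(P)\ne0$ with $\hat v^T\beta\ge0$ for all $\beta\in C(P)$. Any such vector will be our estimate of a direction in which the response increases.

To estimate $\theta$ itself, let $\operatorname{med}_\beta$ and $S_\beta$ be the median and the median absolute deviation of $X^T\beta$ under $P$. Define
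$$
K(\theta;P)=\max_j\sup_A\Big|\int_{A\times\chi}\{\mathbb 1(y\le j)-F(\gamma_j-x^T\beta)\}\,dP\Big|,
$$
$$
J(\theta;P)=S_\beta+S_\beta^{-1}+\max_{1\le j<m}|\gamma_j-\operatorname{med}_\beta|.
$$
Here $A$ ranges over intersections of at most three open or closed half-spaces, and we set $KJ=\infty$ when $S_\beta=0$.

Fix an integer $N\ge1$ and put $\delta=1/(3pN)$. Let $\theta^\circ$ be a preferred affine equivariant functional, such as the MLE. The *minimum discordance estimator* $\hat\theta=(\hat\gamma,\hat\beta)$ is defined in three steps.

1. **Direction.** Let $\tau$ be the smallest multiple of $\delta$ strictly greater than $\inf_\beta\Delta(\beta;P)$. Let $\mathcal E=\{\beta:\Delta(\beta;P)<\tau\}$, and let $\hat u$ be the centroid of $\operatorname{conv}\{\beta\in\mathcal E:S_\beta=1\}$.
2. **Length and cut-offs.** Among all $\theta=(\gamma,b\hat u)$ with $b>0$, take those for which $KJ$ is within $\delta$ of its infimum. Let $\hat\theta$ be the centroid of their convex hull.
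3. **Efficiency.** If $\theta^\circ$ exists, $\beta^\circ\in\mathcal E$ and $K(\theta^\circ)J(\theta^\circ)\le\delta$, replace $\hat\theta$ by $\theta^\circ$.

The centroid of a bounded convex set is taken within its affine hull, and it belongs to the set. If Step 1 or 2 is undefined, we return $\beta=0$ and $\gamma=(1,\dots,m-1)$. Every step is affine equivariant, and hence so is $\hat\theta$.

## 4. Asymptotic Properties

To treat populations and samples together, let $\mathcal C$ be the class of intersections of at most $2p+2$ open or closed half-spaces. Put
$$
\|P'-P\|_{\mathcal C}=\sup_{A\in\mathcal C}\sum_j|P'(A\times\{j\})-P(A\times\{j\})|,
$$
$$
\mathcal U(\epsilon,\eta)=\{(1-\epsilon)P'+\epsilon Q:\ \|P'-P\|_{\mathcal C}\le\eta,\ Q\text{ arbitrary}\}.
$$
Since $\mathcal C$ is a Vapnik–Chervonenkis class, the empirical law $P_n$ of a random sample satisfies $\|P_n-P\|_{\mathcal C}\to0$ almost surely.

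**Theorem 4.1.** *Let $P\in\mathcal M$.*

*(a) If $\theta^\circ(P)=\theta^*$, then $\hat\theta(P)=\theta^*$. If $\theta^\circ(P_n)\to\theta^*$ in probability, then $\hat\theta(P_n)=\theta^\circ(P_n)$ with probability tending to one.*

*(b) If $\mu$ has a density, then, whatever $\theta^\circ$ is, $\sup_{\tilde P\in\mathcal U(\epsilon,\eta)}\|\hat\theta(\tilde P)-\theta^*\|\to0$ as $\epsilon,\eta\to0$ and $N\to\infty$.*

**Remark 4.1.** With the MLE as $\theta^\circ$, part (a) gives full asymptotic efficiency whenever the MLE has it. Part (b) shows that the maximum bias vanishes with the contamination and the tolerance $\delta$.

## 5. Robustness Studies

### 5.1 The Optimal Breakdown Point

**Theorem 5.1.** *Let $P\in\mathcal M$ and $\epsilon<\kappa/(p+\kappa)$. There are $\eta,b,B>0$, not depending on $N$ or $\theta^\circ$, such that at every $\tilde P\in\mathcal U(\epsilon,\eta)$,*
$$
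\|\hat\beta\|\ge b,\qquad \|\hat\theta\|\le B,\qquad \angle(\hat\beta,\beta^*)\le180^\circ-b,\qquad \hat v^T\beta^*\ge b\|\hat v\|.
$$

In particular, fix $r<\kappa/p$. Almost surely, for all large $n$, these bounds hold for every addition of at most $rn$ points, even points chosen after seeing the sample.

For $0<\kappa_0<1-1/m$, let $\mathcal M_{\kappa_0}=\{P\in\mathcal M:\kappa(P)\ge\kappa_0\}$.

**Theorem 5.2.** *Let $\epsilon>\kappa_0/(p+\kappa_0)$. There are $P_0,\dots,P_p\in\mathcal M_{\kappa_0}$ whose slopes sum to zero, and a single law $\tilde P$ that is an $\epsilon$-contamination of each of them. At $\tilde P$, every affine equivariant functional has slope zero.*

The two theorems together give our main result.

**Theorem 5.3.** *For every $p\ge1$, $m\ge2$, $F$ satisfying (A1), and $0<\kappa_0<1-1/m$,*
$$
\max_T\ \inf_{P\in\mathcal M_{\kappa_0}}\epsilon^-(T,P)\;=\;\max_v\ \inf_{P\in\mathcal M_{\kappa_0}}\epsilon^{\rm rev}(v,P)\;=\;\frac{\kappa_0}{p+\kappa_0}.
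$$
*The first maximum is over affine equivariant functionals, and the second is over all functionals. They are attained by $\hat\theta$ and $\hat v$, for all $\kappa_0$ simultaneously.*

**Remark 5.1.** An estimator can avoid zero at the law $\tilde P$ of Theorem 5.2 by breaking ties arbitrarily, but it cannot avoid reversal. Whatever the sample size, any estimator based on a sample from $\tilde P$, randomized or not, has a nonpositive inner product with one of the $p+1$ true slopes with probability at least $1/(p+1)$.

**Remark 5.2.** The least favourable designs consist of clusters along the vertices of a simplex. The factor $p$ does not depend on a nearly noiseless response: for $\kappa_0<1/3$, the construction works with any prescribed gaps between the cut-offs (see S.5).

### 5.2 Elliptical Designs

Suppose now that $X=x_0+\Sigma^{1/2}W$, where $\Sigma$ is positive definite and $W$ is spherically symmetric. No moments are required.

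**Theorem 5.4.** *Let $P\in\mathcal M$ have an elliptical design.*

*(a) If $\epsilon<\kappa/(3+\kappa)$, there are $\eta,b,B>0$ such that $\|\hat\beta\|\ge b$, $\|\hat\theta\|\le B$ and $\hat\beta^T\Sigma\beta^*>0$ throughout $\mathcal U(\epsilon,\eta)$.*

*(b) If $F$ has a log-concave density, every affine equivariant $T$ has $\epsilon^-(T,P)\le2\kappa/(1+2\kappa)$.*

The estimator is not told that the design is elliptical. It tolerates every $r<\kappa/\min(p,3)$, while under (b) no equivariant functional tolerates $r>2\kappa$.

### 5.3 Breakdown of the Minimum Density Power Divergence Estimator

Fix $\alpha>0$, and let $q_\theta(x)$ be the vector of model probabilities. After an increasing affine transformation, the loss used in [5] is
$$
\ell(q,y)=\frac{1+\alpha\sum_jq_j^{1+\alpha}-(1+\alpha)q_y^\alpha}{1+\alpha}\in[0,1].
$$
Let $R(\theta)=E_P\,\ell(q_\theta(X),Y)$. It is minimized at $\theta^*$. The best constant prediction is $\pi$, with risk $R_0=(1-\sum_j\pi_j^{1+\alpha})/(1+\alpha)$. For a vector $v$ with $v^T\beta^*>0$, define
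$$
I_\alpha=R_0-R(\theta^*)=\frac{E\sum_jq_{\theta^*,j}(X)^{1+\alpha}-\sum_j\pi_j^{1+\alpha}}{1+\alpha},\qquad
\Gamma_\alpha(v)=\inf_{v^T\beta\le0}R(\theta)-R(\theta^*).
$$
Then
$$
\Gamma_\alpha(v)\le I_\alpha\le\frac{1-m^{-\alpha}}{1+\alpha}. \tag{5.1}
$$

Minimizers need not exist under contamination. Given laws $Q_L$, we therefore call $\theta_L$ a *sequence of fits* if $H_L(\theta_L)-\inf H_L\to0$, where $H_L(\theta)=R(\theta)+r\int\ell(q_\theta(x),y)\,dQ_L$.

**Theorem 5.5.** *Let $P\in\mathcal M$.*

*(a) If $r<\Gamma_\alpha(v)$, every sequence of fits eventually has $v^T\beta_L>0$. If $r<I_\alpha$, every sequence of fits has $\liminf\|\beta_L\|>0$.*

*(b) If $r>\Gamma_\alpha(v)$, there are laws $Q_L$ for which every sequence of fits has $\limsup\, v^T\beta_L/(1+\|\beta_L\|)\le0$.*

*(c) If $m=2$ and $X$ is normal with covariance $\Sigma$, then $\Gamma_\alpha(\Sigma\beta^*)=I_\alpha$. For $r>I_\alpha$, the laws in (b) with $v=\Sigma\beta^*$ force $\beta_L\to0$. The implosion breakdown point is therefore exactly $I_\alpha/(1+I_\alpha)$.*

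**Remark 5.3.** The breakdown theorem of [5] concerns explosion under contamination of the responses alone, and the implosion experiments there use outliers of bounded leverage. Theorem 5.5 shows that the resistance seen in those experiments does not extend to arbitrary leverage.

## 6. Numerical Illustrations

The left block of Table 6.1 gives the limit of $\kappa_0/(p+\kappa_0)$ as $\kappa_0\uparrow1-1/m$. This is the highest guarantee that any method can offer over all designs. The right block gives the bound (5.1), converted to a proportion. It limits the reversal threshold of the MDPDE at every design, however favourable.

**Table 6.1.** Ceilings on the tolerated proportion of outliers.

| $m$ | $p=1$ | $p=2$ | $p=5$ | $p=11$ | MDPDE, $\alpha=0.1$ | $\alpha=0.5$ | $\alpha=1$ |
|---|---|---|---|---|---|---|---|
| 2 | 0.333 | 0.200 | 0.091 | 0.043 | 0.057 | 0.163 | 0.200 |
| 3 | 0.400 | 0.250 | 0.118 | 0.057 | 0.086 | 0.220 | 0.250 |
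| 5 | 0.444 | 0.286 | 0.138 | 0.068 | 0.119 | 0.269 | 0.286 |
| 7 | 0.462 | 0.300 | 0.146 | 0.072 | 0.138 | 0.293 | 0.300 |

The contrast is sharpest for weak signals. Take the probit link, fixed cut-offs, normal covariates and $X^T\beta^*\sim N(0,s^2)$ with $s\to0$. The derivative $M_a'$ is bounded, and it is bounded away from zero on $[-1,1]$ uniformly in $a$. Hence $\kappa$ is of order $s$. A second-order expansion gives $I_\alpha=O(s^2)$. The proposed estimator thus keeps $\hat\beta^T\Sigma\beta^*$ positive under contamination of order $s$, whereas the MDPDE fails at $O(s^2)$ for every fixed $\alpha$. For strong signals and $p\ge3$ we claim no such domination.

## 7. Conclusions

For ordinal responses, the role that $1/2$ plays in linear regression is taken by $\kappa/(p+\kappa)$. The link enters this value only through $\kappa$, and attaining it costs no efficiency at the model. The factor $p$ is the price of an arbitrary design, and it disappears under elliptical symmetry.

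Three questions remain open. The minimum discordance estimator is defined through a combinatorial search, and we have not given a fast algorithm for it. The constants for elliptical designs are not shown to be sharp. Finally, our exact results concern added outliers, and the optimal constant for replaced observations is not determined here.

## Supplementary Material: Proofs

### S.1 Proof of Proposition 2.1

(a) The expectation in (2.2) is continuous in $a$. It is positive because $M_a$ is strictly increasing and $X^T\beta^*$ is not constant. At $a=j-\frac12$ we have $s_a(y)=\operatorname{sign}(y-j)$, so the expectation is at most $1-\pi_j$.

(b) Let $\Pi=\nu\otimes w$, with $w$ a probability vector. By continuity, $\sum_js_a(j)w_j=0$ for some $a\in\bar I$. Then $E|M_a(X^T\beta^*)|=\|D_a\|_1\le\|P-\Pi\|_1$, so $\kappa\le\|P-\Pi\|_1$.

Conversely, fix $a=k+\phi\in I$, and put $l=k+1$ and $c=c^*(a)$. Let $q_j(t)$ be the true category probabilities at index $t$. Define the product measure
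$$
\Pi(dx,j)=\frac{q_j(c)}{q_l(c)}\,q_l(x^T\beta^*)\,\mu(dx).
$$
A log-concave density makes $q_j/q_i$ nondecreasing for $j>i$ [19]. Hence $e_j(t)=q_j(t)-q_j(c)q_l(t)/q_l(c)$ vanishes for $j=l$, and otherwise has the weak sign of $s_a(j)(t-c)$. Since $M_a(c)=0$,
$$
\sum_j|e_j(t)|=\operatorname{sign}(t-c)\sum_js_a(j)e_j(t)=|M_a(t)|.
$$
So $\|P-\Pi\|_1=E|M_a(X^T\beta^*)|$. Now take the infimum over $a$. ∎

### S.2 Proof of Theorem 3.1

Suppose that $0\in C(P)$. By Carathéodory's theorem, $\sum_{i=1}^d\lambda_i\beta_i=0$ for some $d\le p+1$, weights $\lambda_i>0$, and vectors with $\Delta(\beta_i;P)<1/p$. For each $i$, choose a path $c_i$ along which $Z_+^{(i)}-pZ_-^{(i)}>0$ for all $a$ and all admissible partitions.

The continuous function $\sum_i\lambda_ic_i(a)$ runs from $-\infty$ to $\infty$, so it vanishes at some $a$. For this $a$, the affine functions $h_i(x)=x^T\beta_i-c_i(a)$ satisfy $\sum_i\lambda_ih_i\equiv0$. They generate a partition that is admissible for every $i$.

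On each cell $A$, the signs $\sigma_{A,i}$ of the $h_i$ are either all zero or include both $+1$ and $-1$. In the second case, if $D_a(A)\ne0$, at most $p$ of the signs agree with that of $D_a(A)$ and at least one disagrees. In all cases, therefore,
$$
\sum_i\Big[\{\sigma_{A,i}D_a(A)\}_+-p\,\{\sigma_{A,i}D_a(A)\}_-\Big]\le0 .
$$
Summing over cells gives $\sum_i(Z_+^{(i)}-pZ_-^{(i)})\le0$, a contradiction. ∎

### S.3 Three Lemmas

From now on $P\in\mathcal M$. The discordance is unchanged when the measure is rescaled, so in computing it we replace $\tilde P\in\mathcal U(\epsilon,\eta)$ by $P'+rQ$. Tildes denote quantities computed under this measure. An admissible partition has at most $3^{p+1}$ cells, all in $\mathcal C$. Hence
$$
\sum_{A\in\mathcal A}|\tilde D_a(A)-D_a(A)|\le r+3^{p+1}\eta. \tag{S.1}
$$

**Lemma S.1.** *If $r/\kappa<t\le1$, there is $\eta>0$ such that $\Delta(\beta;\tilde P)<t$ whenever $\|\beta-\beta^*\|\le\eta$ and $\tilde P\in\mathcal U(\epsilon,\eta)$.*

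*Proof.* Choose $\lambda>1/t$ with $\lambda r<\kappa$. The function $\rho(z)=z_+-\lambda z_-$ is concave, positively homogeneous and $\lambda$-Lipschitz. Use the path $c^*$, so that
$$
\sigma(x):=\operatorname{sign}\{x^T\beta-c^*(a)\}=\operatorname{sign}M_a(x^T\beta).
$$
Let $\omega$ be the modulus of continuity of $F$. Where $\sigma(x)\ne\operatorname{sign}M_a(x^T\beta^*)$, we have
$$
|M_a(x^T\beta^*)|\le|M_a(x^T\beta^*)-M_a(x^T\beta)|\le2\omega(|x^T(\beta-\beta^*)|).
$$
By (S.1) and Jensen's inequality on each cell,
$$
\begin{aligned}
\tilde Z_+-\lambda\tilde Z_-&\ge E\,\rho\{\sigma(X)M_a(X^T\beta^*)\}-\lambda(r+3^{p+1}\eta)\\
&\ge\kappa-\lambda r-2(\lambda+1)E\,\omega(\eta\|X\|)-\lambda3^{p+1}\eta .
\end{aligned}
$$
For small $\eta$ this is positive, uniformly in $a$ and $\mathcal A$. Thus $\Delta(\beta;\tilde P)\le1/\lambda<t$. ∎

**Lemma S.2.** *If $\epsilon<1/2$, there are $\eta,b_0,B_0>0$ such that, throughout $\mathcal U(\epsilon,\eta)$ and for all $\beta$,*
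$$
b_0\|\beta\|\le S_\beta\le B_0\|\beta\|,\qquad|\operatorname{med}_\beta|\le B_0\|\beta\|.
$$

*Proof.* Let $\|\beta\|=1$ and let $\eta$ be small. By tightness, the slab $|x^T\beta|\le B_0/2$ has $\tilde P$-mass above $1/2$ when $B_0$ is large. This gives both upper bounds. By (A2) and compactness, the $\mu$-mass of a slab tends to zero with its width, uniformly in its position. So every slab of width $2b_0$ has $\tilde P$-mass below $1/2$ when $b_0$ is small. This gives the lower bound. ∎

**Lemma S.3.** *If $r<\kappa$, there are $\eta,b,B>0$ such that, throughout $\mathcal U(\epsilon,\eta)$, the inequality $K(\theta)J(\theta)\le4$ implies $\|\beta\|\ge b$ and $\|\theta\|\le B$.*

*Proof.* Suppose not. Then there are $\eta_n\to0$, $\tilde P_n\in\mathcal U(\epsilon,\eta_n)$ and $\theta_n$ with $KJ\le4$, such that either $\|\theta_n\|\to\infty$ or $\theta_n\to(\bar\gamma,0)$ with $\bar\gamma$ finite. Since $\kappa<1$, we have $\epsilon<1/2$. Lemma S.2 then gives $J\to\infty$, so $K(\theta_n;\tilde P_n)\to0$.

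*Case 1: $\|\theta_n\|\to\infty$.* Along a subsequence, $\theta_n/\|\theta_n\|\to(g,h)\ne0$. For some $j$, the function $g_j-x^Th$ is nonzero $\mu$-almost everywhere. Suppose it is negative on a set of positive mass; the other case is symmetric. On
$$
A_n=\{x:\gamma_{nj}-x^T\beta_n\le-\|\theta_n\|^{1/2}\},
$$
the fitted probability of $\{y\le j\}$ tends to zero uniformly. By Fatou's lemma and (A1),
$$
\liminf K\ge(1-\epsilon)\,P(g_j-X^Th<0,\ Y\le j)>0,
$$
a contradiction.

*Case 2: $\theta_n\to(\bar\gamma,0)$.* By continuity there is $a\in I$ for which $s_a(Y)$ has mean zero under $(\bar\gamma,0)$. The slab $G_n=\{|x^T\beta_n|\le\|\beta_n\|^{1/2}\}$ has $\mu$-mass tending to one. On it, the fitted mean of $s_a(Y)$ tends to zero uniformly.

Let $H^+$ and $H^-$ be the open half-spaces where $x^T\beta^*-c^*(a)$ is positive and negative. By (2.1) and $K\to0$, both integrals $\int_{(G_n\cap H^\pm)\times\chi}s_a\,d\tilde P_n$ tend to zero. But the first minus the second is at least $(1-\epsilon)\kappa-\epsilon-o(1)$, which has a positive limit. This is again a contradiction. ∎

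In Step 2, a parameter with $S_\beta=1$ and all $|\gamma_j-\operatorname{med}_\beta|\le1$ has $KJ\le3$. So every candidate in Step 2 has $KJ\le4$, as does an accepted $\theta^\circ$. The slopes of the candidates in Step 2 lie on one ray, so their centroid inherits the bounds of Lemma S.3. Therefore, for $r<\kappa$ and small $\eta$,
$$
\text{if Step 1 yields }\hat u\ne0,\text{ then }\|\hat\beta\|\ge b\text{ and }\|\hat\theta\|\le B. \tag{S.2}
$$

### S.4 Proof of Theorem 5.1

Here $r<\kappa/p$. Lemma S.1 with $t=1/p$ shows that $C(\tilde P)$ contains the ball of radius $\eta$ about $\beta^*$, and that $\inf\Delta<1/p$. As $1/p$ is a multiple of $\delta$, we get $\tau\le1/p$ and $\mathcal E\subset C(\tilde P)$.

The set in Step 1 is nonempty and bounded by Lemma S.2. Its centroid $\hat u$ lies in $C(\tilde P)$, so it is nonzero by Theorem 3.1. The two norm bounds follow from (S.2).

In all cases $\hat\beta\in C(\tilde P)$, so $-\hat\beta\notin C(\tilde P)$ by Theorem 3.1. The ray through $-\hat\beta$ therefore misses the ball, which bounds the angle away from $180^\circ$. Finally, $\hat v^T\beta\ge0$ on the ball, so $\hat v^T\beta^*\ge\eta\|\hat v\|$. ∎

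### S.5 Proofs of Theorems 5.2 and 5.3

Choose $\kappa'\in(\kappa_0,1-1/m)$ with $\kappa'/p<r$. Let $z_0,\dots,z_p$ be the unit vertices of a regular simplex centred at the origin. Put $u_i=-pz_i$, so that $u_i^Tz_k=1$ for $k\ne i$ and $\sum_iu_i=0$. Let $W$ be uniform on the ball of radius $1/(4p)$ about the origin. Define the law $P_i^\infty$ by
$$
(X,Y)=\begin{cases}(W,\ 1)&\text{with probability }1-\kappa',\\[2pt] ((j-1)z_k+W,\ j)&\text{with probability }\dfrac{\kappa'}{p(m-1)},\text{ for each }j\ge2,\ k\ne i.\end{cases}
$$
Under this law, $|u_i^TX-(Y-1)|\le1/4$.

Let $P_i\in\mathcal M$ have the same design, slope $Lu_i$ and cut-offs $\gamma_j=L(j-\frac12)$. Given $X$, its response differs from that of $P_i^\infty$ with probability at most
$$
\zeta_L=F(-L/4)+1-F(L/4),
$$
which tends to zero as $L\to\infty$.

Category 1 is the largest under $P_i^\infty$, and $|s_a(j)|=1$ for all but at most one $j$. Hence $\kappa(P_i)\ge\kappa'-2\zeta_L\ge\kappa_0$ for large $L$.

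Let $\bar P$ have as density the pointwise maximum of the densities of $P_0,\dots,P_p$. The laws $P_i^\infty$ share their central cluster, and each uses $p$ of the $p+1$ outer branches. So, for large $L$,
$$
\|\bar P\|_1\le1-\kappa'+\frac{p+1}{p}\kappa'+(p+1)\zeta_L=1+\frac{\kappa'}p+(p+1)\zeta_L\le1+r .
$$
Thus $\tilde P=\bar P/\|\bar P\|_1$ satisfies $\tilde P\ge(1-\epsilon)P_i$. That is, it is an $\epsilon$-contamination of every $P_i$.

The orthogonal maps that permute the $z_i$ leave $\tilde P$ invariant and have no common nonzero fixed vector. Every affine equivariant slope therefore vanishes at $\tilde P$. This proves Theorem 5.2.

Since the slopes sum to zero, any vector has a nonpositive inner product with one of them. This gives the upper bounds in Theorem 5.3, as well as Remark 5.1. Theorem 5.1 gives the matching lower bounds. ∎

For Remark 5.2, shift the prescribed cut-offs so that $F(\gamma_{m-1})\ge1/2$, and take $\kappa'\le1/3$. Use the slopes $u_i$ and outer clusters at $Lz_k$, $k\ne i$, each of mass $\kappa'/p$. Let $L\to\infty$ while the radius of $W$ shrinks to zero. The mass of $\bar P$ again tends to $1+\kappa'/p$, and the expectation in (2.2) tends uniformly to
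$$
(1-\kappa')|M_a(0)|+\kappa's_a(m).
$$
This limit is at least $\kappa'$. Indeed, either $s_a(m)=1$, or $a>m-1$ and $|M_a(0)|\ge\{1-s_a(m)\}/2$.

### S.6 Proof of Theorem 5.4

(a) By equivariance we may take $x_0=0$ and $\Sigma$ equal to the identity. Here $r<\kappa/3$, so Lemma S.1 gives $\tau\le1/3$.

Let $\beta\ne0$ satisfy $\beta^T\beta^*\le0$. Given any path, choose $a$ with $c(a)=0$. Take the partition generated by $x^T\beta$ and $x^T\beta^*-c^*(a)$. Under $P$,
$$
Z_++Z_-=E|M_a(X^T\beta^*)|\ge\kappa,\qquad Z_+-Z_-=E\{\operatorname{sign}(X^T\beta)M_a(X^T\beta^*)\}.
$$
Reflection in the hyperplane $x^T\beta=0$ preserves $\mu$. It sends each $x$ with $x^T\beta>0$ to a point at which $x^T\beta^*$ is at least as large. Hence $Z_+\le Z_-$, and so $3Z_--Z_+\ge\kappa$. By (S.1),
$$
3\tilde Z_--\tilde Z_+\ge\kappa-3(r+3^{p+1}\eta)>0
$$
for small $\eta$. Thus $\Delta(\beta;\tilde P)\ge1/3$.

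It follows that $\mathcal E$ lies in the open half-space $\beta^T\beta^*>0$. So do $\hat u$ and $\hat\beta$, and (S.2) gives the norm bounds.

(b) Let $P^-$ be the law of $(2x_0-X,Y)$, and let $\Pi=\nu\otimes w$ with $w$ a probability vector. Then $\|\nu-\mu\|_1\le\|\Pi-P\|_1$. Since $\mu\otimes w$ is invariant under $x\mapsto2x_0-x$,
$$
\tfrac12\|P-P^-\|_1\le\|P-\mu\otimes w\|_1\le2\|P-\Pi\|_1 .
$$
By Proposition 2.1(b), the pointwise maximum of $P$ and $P^-$ has mass at most $1+2\kappa$. After normalization it is a contamination of $P$ with $r\le2\kappa$. It is invariant under $x\mapsto2x_0-x$, so every equivariant slope vanishes there. ∎

### S.7 Proof of Theorem 4.1

The function $K(\cdot;P)$ is continuous. It vanishes only at $\theta^*$, as one sees by integrating over the half-spaces on which a fitted cumulative probability lies above or below the true one. Writing $F=\int_0^1\mathbb 1(F>s)\,ds$ gives
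$$
\sup_\theta|K(\theta;\tilde P)-K(\theta;P)|\le2\epsilon+2\eta\qquad\text{on }\mathcal U(\epsilon,\eta). \tag{S.3}
$$

(a) Suppose that $\theta^\circ$ is close enough to $\theta^*$ and that $\|P_n-P\|_{\mathcal C}$ is small enough. Lemma S.1 gives $\Delta(\beta^\circ;P_n)<\delta\le\tau$. Lemma S.2 and (S.3) give $KJ\le\delta$. So Step 3 returns $\theta^\circ$. The same argument applies to $P$ itself.

(b) Take any sequence $\tilde P_n$ along which $\epsilon,\eta,\delta\to0$. By Lemma S.1, $\tau\to0$. Let $u$ be a limit of unit vectors $\beta_n\in\mathcal E(\tilde P_n)$, and fix $c\in\mathbb R$.

Take a path witnessing $\Delta(\beta_n;\tilde P_n)<\tau$, and a point $a_n$ at which it equals $c$. Along a subsequence, $a_n\to a\in\bar I$. Use the partition generated by $x^T\beta_n-c$ and $x^T\beta^*-c^*(a_n)$. By (S.1) and dominated convergence,
$$
E\{\operatorname{sign}(X^Tu-c)\,M_a(X^T\beta^*)\}_-=0 .
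$$
So each event $\{X^Tu>c\}$ coincides almost surely with an upper level set of $X^T\beta^*$. This means that $X^Tu$ and $X^T\beta^*$ are comonotone. As $\mu$ has a density, $u=\beta^*/\|\beta^*\|$.

Consequently the direction of $\hat u$ converges to that of $\beta^*$. The ray in Step 2 then contains parameters tending to $\theta^*$, so $\inf KJ\to0$. Since $J\ge2$, all candidates in Step 2, and any accepted $\theta^\circ$, have $K\to0$. They are bounded by Lemma S.3. By (S.3) they converge to $\theta^*$, and so does $\hat\theta$. ∎

### S.8 Proof of Theorem 5.5

Write $R_-=R(\theta^*)+\Gamma_\alpha(v)$, so that $R_-\le R_0$.

(a) We have $\inf H_L\le R(\theta^*)+r$. If $v^T\beta\le0$, then $H_L(\theta)\ge R_-$. If $\beta_L\to0$ along a subsequence, the uniform continuity of $F$ gives $\liminf R(\theta_L)\ge R_0$ along it, whatever the cut-offs are. Both claims follow.

(b) Let $Q_L$ be the law of $(-LVv,\ m)$, where $V$ is uniform on $[1,2]$. For a fixed $\theta$ with $v^T\beta<0$, the loss on the outliers tends to zero. Since $R$ is continuous, every sequence of fits has
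$$
\limsup H_L(\theta_L)\le R_-. \tag{S.4}
$$
Suppose that $v^T\beta_L\ge\xi(1+\|\beta_L\|)$ along a subsequence, for some $\xi>0$. Along a further subsequence, one of two cases holds.

*Case 1: $\gamma_{L,m-1}\le-L\xi(1+\|\beta_L\|)/2$.* The fitted probability of category $m$ tends to one at every fixed $x$. Hence $R(\theta_L)\to1-\pi_m>R_0\ge R_-$, contradicting (S.4).

*Case 2: the reverse inequality holds.* The index $x^T\beta_L$ of each outlier lies at least $L\xi/2$ below $\gamma_{L,m-1}$. This index is uniform on an interval of length at least $L\xi$. With probability tending to one, it is therefore at distance at least $\sqrt L$ from every cut-off. The fitted law then concentrates on a single category other than $m$, and the loss tends to one. Hence $\liminf H_L(\theta_L)\ge R(\theta^*)+r>R_-$, again contradicting (S.4).

(c) For $m=2$, write $q=q_\theta(X)$. Then
$$
R(\theta)=E\{\pi_1\ell(q,1)+\pi_2\ell(q,2)\}+\operatorname{Cov}\big(q_{\theta^*,2}(X),\ q_1^\alpha-q_2^\alpha\big). \tag{S.5}
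$$
The first term is at least $R_0$. It tends to $R_0$ along a sequence only if $q\to\pi$ in probability.

The covariance is between a bounded increasing function of $X^T\beta^*$ and a bounded decreasing function of $X^T\beta$. Let $\varrho$ be the correlation of these two normal variables. Slepian's inequality [20] states that bivariate normal orthant probabilities are nondecreasing in $\varrho$. The covariance is therefore nonincreasing in $\varrho$. It tends to zero with $\varrho$, uniformly over such functions, because the standardized joint law converges in total variation to a product law. In particular $R(\theta)\ge R_0$ whenever $\beta^T\Sigma\beta^*\le0$, which gives $\Gamma_\alpha(\Sigma\beta^*)=I_\alpha$.

Now let $r>I_\alpha$, and suppose that $\|\beta_L\|$ stays away from zero along a subsequence. By (b), $\limsup\varrho_L\le0$. By (S.4) and (S.5), $q_{\theta_L}(X)\to\pi$ in probability. Then $\gamma_{L,1}-X^T\beta_L$ converges in probability to a constant. This is impossible for normal variables whose variances stay away from zero. Hence $\beta_L\to0$. ∎
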